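# How Many Prices Does the Cloud Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kash, Key and Suksompong compared two extreme ways of pricing cloud servers: a single price per time step, and a table with a separate price for every server and job length. We ask what can be achieved in between, with $k$ distinct prices. We use their discrete-time model, in which each server has its own stream of jobs and all jobs share one distribution of value per time step. Our results hold for welfare and for revenue.

On one server, the best $k\ge2$ prices lose a $\Theta(\log k/k^3)$ fraction of the optimum in the worst case. On servers whose loads differ by a factor of at most $M\ge2$, the worst-case ratio between the optimum and the best $k$ prices is $\frac{\ln M}{2\pi k}+O(1)$, and it is $1+\Theta((\ln M)^2/k^2)$ once $k\ge\ln M$. On $n$ servers with arbitrary loads it is $\frac{\ln n}{k}+O(1)$. For $k=1$, the previous upper bounds were about $2\ln M$ and $2\ln n$, and they required equal arrival probabilities.

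## 1 Introduction

A cloud provider has reasons to vary its hourly price. A long job blocks later customers, and a busy location can afford to be more selective than a quiet one. The provider also wants a short price list. Kash, Key and Suksompong [8] measured the cost of the shortest possible list, which has one entry. But a provider that finds this cost too high need not move to a full table, since it can introduce a few tiers. How much of the optimal welfare or revenue can be obtained with $k$ distinct prices per time step? We answer this question for every $k$ in the model of [8], where the value per time step is independent of the job's length and server.

We begin with one server, where one price guarantees half of the optimum and no more [8]. Five prices, attached to fixed ranges of lengths, already guarantee 90%. In general, the worst-case loss from $k$ prices is $\Theta(\log k/k^3)$, and the logarithm is necessary. This decays faster than the $1/k^2$ familiar from finite menus in nonlinear pricing, even though we assume nothing about the value distribution beyond a finite mean.

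We then turn to $n$ servers whose loads differ by a factor of at most $M$. Assuming equal arrival probabilities, Kash et al. showed that sharing a price across servers costs a factor of at most $\min\{H_n,\frac{M\ln M}{M-1}\}$, where $H_n=1+\frac12+\dots+\frac1n$. To share it across lengths as well, they multiplied this bound by two.

We drop their assumption and give an exact formula for the worst-case cost of sharing a price across any given servers. We also show that sharing it across lengths *adds* at most one to this factor. Our main technical result is that the formula is at most $\frac{\ln M}{2\pi}+O(1)$, and that the constant $\frac1{2\pi}$ is optimal. This improves the leading term of the combined bound by a factor of $4\pi$. There is a gain at moderate parameters too: for $M=100$, equal arrival probabilities and any number of servers, the guarantee of one price rises from under 11% to over 31%.

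With $k$ prices, the worst-case ratios become $\frac{\ln M}{2\pi k}+O(1)$ and $\frac{\ln n}{k}+O(1)$. We also find how many prices are needed to guarantee a $1-\varepsilon$ fraction of the optimum for small $\varepsilon$. One server needs $\Theta\big((\varepsilon^{-1}\log\varepsilon^{-1})^{1/3}\big)$ prices, whereas servers with load ratio up to $M\ge2$ need $\Theta(\varepsilon^{-1/2}\ln M)$.

### 1.1 Related work

The closest work is [8]. Its appendix gives parameters suggesting that $H_n$ is tight, but no matching value distribution. We complete that example in Theorem 4.5. We know of no later improvement of the bounds in [8], and of no study of intermediate $k$ in that model. Boodaghians et al. [5] studied how to compute revenue-optimal prices for a server in a model where jobs can wait.

For reusable resources, Besbes et al. [4] and Elmachtoub and Shi [6] compared static prices with prices that respond to the state of the system. Balseiro et al. [1] showed the benefit of two stock-dependent prices. These papers restrict how prices vary over time, while we restrict how they vary across lengths and servers.

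Wilson [13] and Bergemann, Yeh and Zhang [3] obtained losses of order $1/k^2$ for $k$ priority classes or menu items in one-dimensional models. Their basic mechanism, that a rounding error is a product of two small differences, also appears in our Lemma 3.1. Bergemann, Castro and Weintraub [2] compared uniform pricing with third-degree price discrimination under concave profits. Jin and Li [7] studied $k$ prices for heterogeneous buyers who share an inventory, and found a worst-case loss of order $1/k$ in a large-market limit.

We borrow several ideas. Describing the optimal table by opportunity costs goes back at least to Lippman and Ross [11]. Our exact formula has the form of a Shtarkov sum from universal coding [12]. Appendix E uses Landau's inequalities for tournament scores [9]. Bounding a sum of shares through a quadratic form is familiar for symmetric kernels from the work of Leinster and Meckes [10]. Our kernel is not symmetric, and Appendix C shows how to symmetrize it.

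## 2 Preliminaries

There are $n$ servers and time is discrete. Independently at each step, server $j$ receives at most one job, which has length $a\in\{1,2,\dots\}$ with probability $r_{ja}$. Only finitely many lengths occur. We write
$$R_j=\sum_a r_{ja}\in(0,1],\qquad S_j=\sum_a a\,r_{ja},\qquad D_j=S_j-R_j .$$
We call $S_j$ the *load* of server $j$, and $\max_{i,j}S_i/S_j$ the *load ratio*. A job's value per time step is an independent copy of a random variable $X\ge0$ with $0<\mathbb EX<\infty$.

A *table* specifies a price per time step $p_{ja}\ge0$ for each server and length. A job is accepted if its server is free and its value per step is at least its price. It then occupies the server for $a$ steps, including the current one. All other jobs are lost. Jobs cannot be split or moved, and the provider knows the distributions.

Fix $\lambda\in[0,1]$. The objective is $\lambda$ times welfare plus $1-\lambda$ times revenue, per step in the long run. All results hold for every $\lambda$, with absolute constants. Let
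$$q(p)=\Pr[X\ge p],\qquad W(p)=p\,q(p)+\lambda\,\mathbb E(X-p)^+ .$$
By the renewal-reward theorem (see also [8, Section 3.2]), server $j$ earns
$$\mathrm{val}_j=\frac{\sum_a a\,r_{ja}W(p_{ja})}{1+\sum_a(a-1)r_{ja}\,q(p_{ja})}.\tag{1}$$
We consider the supremum of $\sum_j\mathrm{val}_j$ over three classes of tables. It is $\mathrm{OPT}$ for all tables, $\mathrm{OPT}_k$ for tables with at most $k$ distinct prices, and $\mathrm{SEP}$ for tables with one separate price per server.

If server $j$ charges $p$ for all lengths, it earns $W(p)h_j(q(p))$, where $h_j(q)=S_j/(1+D_jq)$. Since $1+D_jq\ge\max\{1,S_jq\}$, we have $(1+D_jq)(S_i+S_j)\ge S_j(1+D_iq)$. That is,
$$\frac{h_i(q)}{h_j(q)}\ge\frac{S_i}{S_i+S_j}\qquad\text{for all } q\in[0,1].\tag{2}$$

The following lemma, proved in Appendix A, supplies distributions for our lower bounds.

**Lemma 2.1.** *Let $0=q_0<q_1<\dots<q_N=1$. Suppose that $f(0)=0$ and that the slopes $\sigma_i=\frac{f(q_i)-f(q_{i-1})}{q_i-q_{i-1}}$ are positive and strictly decreasing. Then there is a value distribution with two properties. Every price $p$ has $q(p)\in\{q_0,\dots,q_N\}$ and $W(p)\le f(q(p))$. For every $i$, some price has $q(p)=q_i$ and $W(p)=f(q_i)$.*

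## 3 One Server

In Subsection 3.1 we describe the optimal table and bound the cost of rounding it. In Subsection 3.2 we find the worst-case loss from $k$ prices.

### 3.1 Warm-Up: Five Prices

For $z\ge0$, define
$$g(z)=\max_{p\ge0}\,\{W(p)-z\,q(p)\}.$$
The maximum exists. Indeed, a price below $z$ does no better than $z$, and on $[z,\infty)$ the maximand is nonnegative, upper semicontinuous and tends to zero. The function $g$ is nonnegative, continuous, convex and nonincreasing, with $g(0)>0$. Fix a maximizer $p^*(z)$ and put $Q(z)=q(p^*(z))$.

Let $c_j>0$ be the unique solution of
$$c_j=\sum_a a\,r_{ja}\,g(z_{ja}),\qquad\text{where } z_{ja}=c_j\Big(1-\frac1a\Big).\tag{3}$$
We call $z_{ja}$ the *threshold* of the pair $(j,a)$. By (1) and (3), every table satisfies
$$c_j-\mathrm{val}_j=\frac{\sum_a a\,r_{ja}\big[g(z_{ja})-W(p_{ja})+z_{ja}q(p_{ja})\big]}{1+\sum_a(a-1)r_{ja}\,q(p_{ja})}.\tag{4}$$
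The brackets are nonnegative. Hence $c_j$ is the optimal value of server $j$, and the prices $p^*(z_{ja})$ attain it.

To use fewer prices, we *round* each threshold $z_{ja}$ down to some $z'_{ja}\ge0$ and charge $p^*(z'_{ja})$. Define the *error* of the pair as
$$e_{ja}=\frac{z_{ja}-z'_{ja}}{c_j}\cdot\frac{Q(z'_{ja})-Q(z_{ja})}{Q(z'_{ja})+1/a+1/S_j}.$$
Note that the second factor is at most one.

**Lemma 3.1.** *The function $Q$ is nonincreasing. After rounding,*
$$1-\frac{\mathrm{val}_j}{c_j}\le\min\Big\{\max_a\frac{z_{ja}-z'_{ja}}{c_j},\ \ 3\max_a e_{ja}\Big\}.$$

*Proof.* The optimality of $p^*(z)$ at $z$ and of $p^*(z')$ at $z'$ gives
$$0\le g(z)-W(p^*(z'))+zQ(z')\le(z-z')\big(Q(z')-Q(z)\big).$$
This shows that $Q$ is nonincreasing, and it bounds the brackets in (4). Since $R_j\le1$, the denominator in (4) is at least $\sum_a a\,r_{ja}Q(z'_{ja})$, which gives the first bound. The denominator is also at least $1$, and hence at least each of $\sum_a a\,r_{ja}/a$ and $\sum_a a\,r_{ja}/S_j$. Averaging these three lower bounds gives the second. ∎

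For example, on one server take the tiers
$$\{1\},\quad\{2\},\quad\{3,4\},\quad\{5,\dots,9\},\quad\{10,11,\dots\}.$$
Round each length $a$ to the threshold of the shortest length $b$ in its tier. Since $1/b-1/a\le1/10$, these five prices earn at least 90% of the optimum.

### 3.2 A tight bound for $k$ prices

Tiers that adapt to the instance give the following rate.

**Theorem 3.2.** *For one server and $k\ge2$, the supremum of $1-\mathrm{OPT}_k/\mathrm{OPT}$ over all instances is $\Theta(\log k/k^3)$. More precisely:*

1. *For every integer $m\ge2$, some table with at most $3m$ prices loses a fraction of at most $3\ln(1+m^3)/m^3$.*
2. *There is an instance with lengths at most $4k$ in which every table with at most $k$ prices loses a fraction of at least $\ln(2k)/(896k^3)$.*

For the upper bound, we price the $m$ shortest lengths exactly. The remaining thresholds lie in a window of relative width $1/m$. Subdividing this window gains a factor of $m$ in each of the two factors of the error, as the next lemma shows. The full proof is in Appendix B. We state the lemma for several servers because we use it again in Section 4.

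**Lemma 3.3.** *Let $Z$ be a finite set of pairs, let $\eta>0$, and let $\phi$ be increasing. Suppose that every $(j,a)\in Z$ satisfies*
$$\eta\le\frac1a+\frac1{S_j}\qquad\text{and}\qquad\frac{z_{ja}-z'}{c_j}\le\phi(z_{ja})-\phi(z')$$
*for all thresholds $z'\le z_{ja}$ of pairs in $Z$. Suppose also that $\phi$ and $\psi=\ln(Q+\eta)$ vary by at most $A$ and $B$, respectively, over the thresholds of $Z$. Then for every integer $m\ge1$, these thresholds can be rounded to at most $2m-1$ values with all errors at most $AB/m^2$.*

*Proof.* Cut the ranges of $\phi$ and $\psi$ into $m$ equal parts each. Both functions are monotone, so this cuts the thresholds into at most $2m-1$ blocks. Round each threshold $z$ to the smallest threshold $z'$ in its block. The first factor of the error is at most $A/m$. The second is at most
$$1-\frac{Q(z)+\eta}{Q(z')+\eta}\le\psi(z')-\psi(z)\le \frac Bm.\qquad∎$$

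## 4 Multiple Servers

We treat a single price in Subsection 4.1 and $k$ prices in Subsection 4.2. The arrival probabilities $R_j$ may differ throughout.

### 4.1 One price

Suppose that all servers use a common price, which a job meets with probability $q$. The share of the total objective earned by server $j$ is then
$$P_j(q)=\frac{h_j(q)}{G(q)},\qquad\text{where } G(q)=\sum_i h_i(q).$$
The cost of a common price turns out to be the sum of the largest shares,
$$\Lambda=\sum_{j=1}^n\ \max_{0\le q\le1}P_j(q).$$

**Theorem 4.1.** *For any fixed probabilities $r_{ja}$, the supremum of $\mathrm{SEP}/\mathrm{OPT}_1$ over value distributions equals $\Lambda$.*

*Proof.* A price $p$ earns on server $j$ exactly $P_j(q(p))$ times what it would earn on all servers together. Hence $\mathrm{SEP}\le\Lambda\cdot\mathrm{OPT}_1$.

Conversely, $1/G$ is proportional to the harmonic mean of the positive affine functions $(1+D_jq)/S_j$, so it is concave. It is also nondecreasing. Fix $\varepsilon>0$, and let $f(0)=0$ and $f(q)=1/G(q)+\varepsilon\sqrt q$ for $q>0$. Apply Lemma 2.1 on a grid that contains, for each $j$, a positive point at which $P_j$ is within $\varepsilon$ of its maximum. Then $\mathrm{SEP}\ge\Lambda-n\varepsilon$ and $\mathrm{OPT}_1\le1+\varepsilon\sum_jS_j$. Let $\varepsilon\to0$. ∎

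Next we show that the losses from servers and from lengths add.

**Theorem 4.2.** *Every instance satisfies $\mathrm{OPT}\le\mathrm{SEP}+\mathrm{OPT}_1$. In particular, $\mathrm{OPT}\le(\Lambda+1)\,\mathrm{OPT}_1$.*

*Proof.* Let $v_j\le c_j$ be the optimal value of a single price on server $j$. For every $p$ we have $v_j(1+D_jq(p))\ge S_jW(p)\ge D_jW(p)$. Hence $v_j\ge D_jg(v_j)\ge D_jg(c_j)$.

Convexity gives $a\,g(z_{ja})\le(a-1)g(c_j)+g(0)$, so by (3),
$$c_j\le D_jg(c_j)+R_jg(0)\le v_j+R_jg(0).$$
Finally, $h_j(q)\ge S_j/(1+D_j)\ge R_j$. The common price $p^*(0)$ therefore earns at least $R_jg(0)$ on every server $j$ at once. Sum over $j$. ∎

It remains to bound $\Lambda$. Put
$$\mu=\max_{i,j}\frac{1+D_i}{1+D_j}.$$
Suppose that the load ratio is at most $M$. Then $\mu\le M+1$, because $\max\{1,S_j\}\le1+D_j\le1+S_j$. If the $R_j$ are equal, as in [8], then $\mu\le M$. In all cases, $\mu$ is at most the largest job length.

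**Theorem 4.3.** *For any number of servers,*
$$\Lambda\le\min\Big\{1+\frac{\ln\mu}{4},\ \ 2+\frac{\ln\mu}{2\pi}\Big\}.$$

The first bound limits how fast the shares can move as the price changes. For the second, we pair server $i$'s share at server $j$'s best point with server $j$'s share at server $i$'s best point. After normalization, their product is a cross-ratio that involves no other server. This leads to a quadratic form with kernel
$$K(s)=\frac1{\cosh(s/2)},$$
whose integral over the real line is $2\pi$. The full proof is in Appendix C.

Both coefficients are optimal. Two servers with $R_j=1$ have $\Lambda=\frac12+\frac\mu{\mu+1}$, which matches the first bound to first order as $\mu\to1$. The instances in the next theorem match the second as $\mu\to\infty$.

### 4.2 $k$ prices

Let $\rho_k(M)$ be the supremum of $\mathrm{OPT}/\mathrm{OPT}_k$ over all instances with load ratio at most $M$.

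**Theorem 4.4.** *Let $M\ge2$, $k\ge1$ and $x=(\ln M)/k$. Then*
$$\frac{x}{2\pi}\le\rho_k(M)\le\frac{x}{2\pi}+4 .$$
*If $x\le1$, then $\rho_k(M)=1+\Theta(x^2)$. The lower bounds hold even when each server receives a job of one fixed length at every step and $\Pr[X\ge p]=p^{-2}$ for $p\ge1$.*

For large $x$, we group the servers into $k$ classes and apply Subsection 4.1 to each class. For small $x$, we round the thresholds of all servers together. The proof is in Appendix D.

Our last result, proved in Appendix E, bounds the ratio by the number of servers.

**Theorem 4.5.** *Over all instances with $n$ servers, the supremum of $\mathrm{SEP}/\mathrm{OPT}_1$ is exactly $H_n$. The supremum of $\mathrm{OPT}/\mathrm{OPT}_1$ lies between $H_n$ and $H_n+1$. For every $k$, the supremum of $\mathrm{OPT}/\mathrm{OPT}_k$ lies between $H_n/k$ and $(\ln n)/k+7$.*

## 5 Conclusion

We have determined how the worst-case value of a price list grows with its number of prices in the model of [8]. Job lengths need few tiers, however many lengths there are. Differences in load need a number of tiers proportional to the logarithm of the load ratio. Some questions remain.

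- What is the exact guarantee of two prices on one server?
- Our bounds are tight in $n$ and in $M$ separately. What is the worst case when both are prescribed?
- If each location has a pool of several servers, what replaces the constant $\frac1{2\pi}$?

## A Proof of Lemma 2.1

Let $x_1=\sigma_1$. For $i\ge2$, define $x_i$ by
$$(q_i-q_{i-1})(x_i-\sigma_i)=(1-\lambda)\,q_{i-1}(x_{i-1}-x_i).$$
Then $x_i$ is a weighted average of $\sigma_i$ and $x_{i-1}$, with positive weight on $\sigma_i$. By induction, $0<\sigma_i\le x_i<x_{i-1}$.

Let $X=x_i$ with probability $q_i-q_{i-1}$. Then $q(x_i)=q_i$ and $W(x_1)=f(q_1)$, and
$$W(x_i)-W(x_{i-1})=(q_i-q_{i-1})x_i-(1-\lambda)q_{i-1}(x_{i-1}-x_i)=(q_i-q_{i-1})\sigma_i .$$
Hence $W(x_i)=f(q_i)$ for all $i\ge1$. Raising a price to the next atom preserves $q$ and cannot decrease $W$. Prices above $x_1$ have $q=W=0$. ∎

## B Proof of Theorem 3.2

We omit the server index.

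**Upper bound.** Leave the thresholds of lengths $1,\dots,m$ unchanged. For the lengths $m<a\le m^3$, apply Lemma 3.3 with
$$\phi(z)=z/c,\qquad\eta=m^{-3},\qquad A=1/m,\qquad B=\ln(1+m^3).$$
Round all remaining thresholds to $c(1-m^{-3})$, with error at most $m^{-3}$. This uses at most $m+(2m-1)+1=3m$ prices, and every error is at most $\ln(1+m^3)/m^3$. Lemma 3.1 gives the claim.

**Lower bound.** Let $N=2k$ and $\theta=N^{-1/N}$. For $1\le i\le N$, put
$$a_i=2N+1-i,\qquad z_i=1-\frac1{a_i},\qquad q_i=\theta^{N-i},\qquad r_i=\frac1{N^2q_i}.$$
A job of length $a_i$ arrives with probability $r_i$. Since $q_i\ge1/N$, we have $\sum_ir_i\le1$. Also, $1/N\le a_ir_iq_i\le2/N$.

Apply Lemma 2.1 with slopes $\sigma_i=(z_{i-1}+z_i)/2$ for $i\ge2$, and with a slope $\sigma_1\ge1$ to be chosen. Then
$$\sigma_1>z_1>\sigma_2>z_2>\dots>\sigma_N>z_N>0,$$
and each $\sigma_l$ differs from each $z_i$ by at least $\delta=1/(8N^2)$. It follows that $g(z_i)=f(q_i)-z_iq_i$, and that every price $p$ satisfies
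$$g(z_i)-W(p)+z_iq(p)\ge\delta\,|q(p)-q_i|.\tag{5}$$

If $\sigma_1=1$, then $f(q_i)\le q_i$, so $\sum_ia_ir_ig(z_i)\le\sum_ir_iq_i=1/N$. The sum on the left is an affine function of $\sigma_1$ with positive slope. Choose $\sigma_1$ so that it equals $1$. By (3), $\mathrm{OPT}=c=1$ and the thresholds are the $z_i$.

Now take a table $(p_i)$ with at most $k$ distinct prices, and let
$$E=\sum_ia_ir_i\,|q(p_i)-q_i|.$$
At least $N/2$ indices have $q(p_i)\ne q_i$, and for these $|q(p_i)-q_i|\ge(1-\theta)q_i$. Thus $E\ge(1-\theta)/2$. The denominator in (4) is at most $1+\sum_ia_ir_iq_i+E\le3+E$. By (4), (5) and the inequality $1-\theta\ge(\ln N)/(2N)$, the table loses at least
$$\frac{\delta E}{3+E}\ge\frac{\delta(1-\theta)}7\ge\frac{\ln N}{112N^3}=\frac{\ln(2k)}{896k^3}.\qquad∎$$

## C Proof of Theorem 4.3

Substitute $y=q/(1-q)\in[0,\infty]$ and $t_j=1/(1+D_j)$. As functions of $y$, the shares are
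$$P_j(y)=\frac{w_j/(y+t_j)}{\sum_iw_i/(y+t_i)}$$
for positive weights $w_j$, extended continuously to $y=\infty$. After rescaling $y$ and the $t_j$ by a common factor, we may assume that all $t_j\in[1,\mu]$. Let $\ell=\ln\mu$.

**Step 1: The shares move slowly.** Put $u_j=1/(y+t_j)$ and $\bar u=\sum_jP_ju_j$. Differentiation gives $P_j'=P_j(\bar u-u_j)$. The mean absolute deviation of a random variable is at most half of its range, so
$$\sum_j(P_j')^+=\sum_j(P_j')^-=\frac12\sum_jP_j|u_j-\bar u|\le\frac14\Big(\frac1{y+1}-\frac1{y+\mu}\Big).\tag{6}$$
We have $\max P_j\le P_j(0)+\int_0^\infty(P_j')^+dy$. Summing over $j$ gives $\Lambda\le1+\ell/4$, which is the first bound.

For the second bound, let $y_j$ maximize $P_j$ on $[1,\mu]$. Put $\alpha_j=P_j(y_j)$ and $\Sigma=\sum_j\alpha_j$. Then
$$\max P_j\le\alpha_j+\int_0^1(P_j')^-dy+\int_\mu^\infty(P_j')^+dy .$$
The right side of (6) integrates to at most $\frac14\ln2$ over each of these two intervals. Hence
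$$\Lambda\le\Sigma+\tfrac12\ln2.\tag{7}$$

**Step 2: Symmetrization.** Since the shares sum to one, the AM–GM inequality gives
$$\Sigma=\sum_{i,j}\frac{\alpha_jP_i(y_j)+\alpha_iP_j(y_i)}2\ \ge\ \sum_{i,j}\alpha_i\alpha_j\sqrt{\frac{P_i(y_j)P_j(y_i)}{P_i(y_i)P_j(y_j)}} .$$
The weights and the normalizing sums cancel in the last fraction. Its reciprocal is
$$\frac{(y_i+t_j)(y_j+t_i)}{(y_i+t_i)(y_j+t_j)}=1+\frac{y_it_i+y_jt_j-(y_it_j+y_jt_i)}{(y_i+t_i)(y_j+t_j)}.$$
Let $\gamma_j=\sqrt{y_jt_j}$ and $s_j=\ln\gamma_j\in[0,\ell]$. By AM–GM, the numerator on the right is at most $(\gamma_i-\gamma_j)^2$, and the denominator is at least $4\gamma_i\gamma_j$. The reciprocal is therefore at most
$$\frac{(\gamma_i+\gamma_j)^2}{4\gamma_i\gamma_j}=\cosh^2\frac{s_i-s_j}2 .$$

For finite measures on $[0,\ell]$, write $\langle\alpha,\nu\rangle=\iint K(s-s')\,d\alpha(s)\,d\nu(s')$. Let $\alpha$ be the measure with mass $\alpha_j$ at $s_j$ for each $j$. We have shown that
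$$\langle\alpha,\alpha\rangle\le\Sigma.\tag{8}$$
The form $\langle\cdot,\cdot\rangle$ is positive semidefinite, because
$$K(s-s')=2\int_0^\infty\big(e^{s/2}e^{-\tau e^{s}}\big)\big(e^{s'/2}e^{-\tau e^{s'}}\big)\,d\tau .$$

**Step 3: A test measure.** Let $\nu$ have density $\frac1{2\pi}$ on $[0,\ell]$, together with an atom of mass $\frac12$ at each endpoint. Put $U(s)=\int K(s-s')\,d\nu(s')$.

For $s\ge0$ we have $\int_s^\infty K=2\arcsin K(s)$. So for $s\in[0,\ell]$,
$$U(s)=1+\chi(s)+\chi(\ell-s),\qquad\text{where }\chi=\frac K2-\frac{\arcsin K}\pi .$$
Since $K\le\arcsin K\le\frac\pi2K$, we have $0\le\chi\le K/5$. In particular, $U\ge1$ on $[0,\ell]$. Also $U(0)=U(\ell)\le\frac32$, and therefore
$$\langle\nu,\nu\rangle=\int U\,d\nu\le\frac\ell{2\pi}+1+\frac{U(0)+U(\ell)}5\le\frac\ell{2\pi}+\frac85 .$$
By the Cauchy–Schwarz inequality and (8),
$$\Sigma^2\le\Big(\int U\,d\alpha\Big)^2=\langle\alpha,\nu\rangle^2\le\Sigma\,\langle\nu,\nu\rangle .$$
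Hence $\Sigma\le\frac\ell{2\pi}+\frac85$. As $\frac85+\frac12\ln2<2$, inequality (7) completes the proof. ∎

## D Proof of Theorem 4.4

**Upper bound for all $x$.** The numbers $\ln(1+D_j)$ lie in an interval of length $\ln(M+1)$. Cut it into $k$ equal parts, and give one price to each resulting group of servers. Theorems 4.2 and 4.3, applied to each group, give
$$\rho_k(M)\le3+\frac{\ln(M+1)}{2\pi k}\le\frac x{2\pi}+4 .$$

**Upper bound for $x\le1$.** We show that for every $\varepsilon\in(0,1)$, the thresholds can be rounded to $O(\varepsilon^{-1/2}\ln M)$ values with all errors at most $\varepsilon$.

Scale the values so that $\min_jc_j=1$, and let server $i$ attain this minimum. Let $S_{\max}=\max_jS_j$. We need three facts.

- *All thresholds are at most $2(M+1)$.* By Theorem 4.2 for server $j$ alone, the optimal value of a single price there is at least $c_j/2$. By (2), any price earns on server $i$ at least $1/(M+1)$ times what it earns on server $j$. Hence $c_j\le2(M+1)$.
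- *If $z_{ja}<1$, then $1/a\ge1-z_{ja}$.* This holds because $c_j\ge1$.
- *If $z>1$, then $Q(z)\le M/(S_{\max}(z-1))$.* Indeed, (3) gives $1\ge S_ig(1)$. Testing the price $p^*(z)$ gives $g(1)\ge g(z)+(z-1)Q(z)\ge(z-1)Q(z)$.

Let $L=\lceil\log_2(2/\varepsilon)\rceil$. Round all thresholds with $|z-1|\le2^{-L}$ to $1-2^{-L}$. Their errors are at most $\varepsilon$. Divide the other thresholds into the following zones, where $1\le l\le L$.

| Zone | $\phi(z)$ | $\eta$ | $A$ | $B$ |
|---|---|---|---|---|
| $2^{-l}<1-z\le2^{1-l}$ | $z$ | $2^{-l}$ | $2^{-l}$ | $\ln(1+2^l)$ |
| $2^{-l}<z-1\le2^{1-l}$ | $z$ | $1/S_{\max}$ | $2^{-l}$ | $\ln(1+2^lM)$ |
| $2<z\le2(M+1)$ | $\ln z$ | $1/S_{\max}$ | $\ln(M+1)$ | $\ln(M+1)$ |

By the three facts, Lemma 3.3 applies to each zone with the listed parameters. For the condition on $\phi$, use $c_j\ge1$ in the first two rows, and $(z-z')/c_j\le(z-z')/z\le\ln(z/z')$ in the third.

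Taking $m=\lceil\sqrt{AB/\varepsilon}\rceil$, a zone needs at most $1+2\sqrt{AB/\varepsilon}$ values. The total is
$$O(L)+O(\varepsilon^{-1/2})\Big(\ln(M+1)+\sum_{l\ge1}\sqrt{2^{-l}\ln(1+2^lM)}\Big)\le C\varepsilon^{-1/2}\ln M$$
for an absolute constant $C$.

Now set $\varepsilon=(Cx)^2$, so that $k$ prices suffice. If $\varepsilon\le1/6$, Lemma 3.1 gives $\rho_k(M)\le1/(1-3\varepsilon)\le1+6C^2x^2$. Otherwise $x$ is bounded below by an absolute constant, and the previous bound gives $\rho_k(M)\le5=1+O(x^2)$.

**Lower bounds.** Let $q(p)=p^{-2}$ for $p\ge1$. Prices below $1$ do no better than $1$, and $W(p)=(1+\lambda)\sqrt{q(p)}$ for $p\ge1$.

A server of *type* $D$ receives a job of length $D+1$ at every step. At a price $p\ge1$ with $q(p)=q$, it earns
$$(1+\lambda)\frac{(D+1)\sqrt q}{1+Dq}=(1+\lambda)\frac{D+1}{2\sqrt D}\,K(\ln D+\ln q).$$
This is largest at $q=1/D$, where $K=1$.

For each integer $D$ with $N\le D\le MN$, take $\lceil J/(\sqrt D(D+1))\rceil$ servers of type $D$. The load ratio is at most $M$. Letting $J\to\infty$ gives
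$$\rho_k(M)\ge\frac{\sum_D1/D}{\sup_{s_1,\dots,s_k\in\mathbb R}\sum_D\frac1D\max_lK(\ln D-s_l)} .$$
Now let $N\to\infty$. The numerator tends to $\ln M$. The function $F(s)=\max_lK(s-s_l)$ is bounded by $1$ and is $1$-Lipschitz. Hence the sum in the denominator differs by $o(1)$, uniformly in the $s_l$, from the integral of $F$ over an interval of length $\ln M=kx$.

For each $\tau>0$, the part of that interval on which $F>\tau$ has measure at most $k\min\{x,|\{K>\tau\}|\}$. Since $K$ is even and decreasing on $[0,\infty)$, integrating over $\tau$ bounds the integral of $F$ by $k\int_{-x/2}^{x/2}K$. Therefore
$$\rho_k(M)\ge\frac{x}{\int_{-x/2}^{x/2}K(s)\,ds}\ge\frac x{2\pi}.$$
For $|s|\le1$ we have $K(s)\le1/(1+s^2/8)\le1-s^2/9$. So for $x\le1$, the first inequality also gives $\rho_k(M)\ge1+x^2/108$. ∎

## E Proof of Theorem 4.5

**Lower bounds.** We use the geometric loads suggested in [8]. For a large integer $b$, let server $j$ receive a job of length $b^{2(n+1-j)}$ at every step. Take $q=b/S_j$ and let $b\to\infty$. Then
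$$q\,h_i(q)=\frac{S_iq}{1-q+S_iq}$$
tends to $1$ for $i\le j$ and to $0$ for $i>j$. Thus $P_j(q)\to1/j$, and $\liminf\Lambda\ge H_n$.

Theorem 4.1 supplies value distributions for which $\mathrm{SEP}/\mathrm{OPT}_1$ approaches $\Lambda$. Each server has only one length, so $\mathrm{OPT}=\mathrm{SEP}$ and $\mathrm{OPT}_k\le k\,\mathrm{OPT}_1$. All three lower bounds follow.

**Upper bounds for one price.** We use the following comparison. Let $(T_i)$ and $(\beta_i)$ be positive nondecreasing sequences of equal length, and suppose that each partial sum of $(T_i)$ is at least the corresponding partial sum of $(\beta_i)$. Then
$$\sum_i\frac1{\beta_i}-\sum_i\frac1{T_i}=\sum_i\frac{T_i-\beta_i}{T_i\beta_i}\ge0\tag{9}$$
by summation by parts, because $1/(T_i\beta_i)$ is nonincreasing.

Fix one price per server, and let $v_j$ be what server $j$ earns. Discard the servers with $v_j=0$, and number the rest so that $v_1\ge v_2\ge\cdots$. For a set $I$ of servers, let $V(I)$ be the optimal value of a common price on $I$. Using server $j$'s price on all of $I$, inequality (2) gives
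$$\frac{V(I)}{v_j}\ge1+\sum_{i\in I\setminus\{j\}}\frac{S_i}{S_i+S_j}\qquad\text{for } j\in I.$$
List these ratios as $T_1\le\dots\le T_{|I|}$. Each pair of servers contributes a total of $1$ to the right sides, so
$$T_1+\dots+T_m\ge m+\binom m2=1+2+\dots+m.\tag{10}$$
By (9), $\sum_{j\in I}v_j\le H_{|I|}V(I)$. Hence $\mathrm{SEP}\le H_n\mathrm{OPT}_1$, and Theorem 4.2 gives $\mathrm{OPT}\le(H_n+1)\mathrm{OPT}_1$.

**Upper bound for $k$ prices.** The case $n=1$ is already covered, so let $n\ge2$. We draw two more consequences from (10). First, $T_{|I|}\ge|I|/2$, so
$$\min_{j\in I}v_j\le\frac{2V(I)}{|I|}.\tag{11}$$
Second, let $1\le s<|I|$. Because the $T_m$ are sorted,
$$T_{s+1}+\dots+T_{s+i}\ge\frac{i(s+i+1)}2=\sum_{m=1}^i\Big(\frac s2+m\Big).$$
By (9), the members of $I$ other than the first $s$ earn at most
$$V(I)\sum_{m=1}^{|I|-s}\frac1{s/2+m}\le V(I)\ln\frac{2|I|}s .\tag{12}$$

Let $b=\lceil n^{1/k}\rceil\ge2$. Let $I_1$ consist of the servers numbered at most $b$. For $2\le l\le k$, let $I_l$ consist of those numbered in $(b^{l-1},b^l]$. The group $I_1$ earns at most $(1+\ln b)V(I_1)$.

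Consider a nonempty group $I_l$ with $l\ge2$, and put $s=b^{l-1}$. Then $|I_{l-1}|\ge s/2$. By (11) applied to $I_{l-1}$, the first $s$ members of $I_l$ (or all of them, if there are fewer) earn at most $4V(I_{l-1})$ in total. By (12), the others earn at most $V(I_l)\ln(2b)$. Summing over the groups,
$$\sum_jv_j\le(5+\ln b)\sum_lV(I_l)\le(5+\ln b)\,\mathrm{OPT}_k .$$
Since $b\le2n^{1/k}$, Theorem 4.2 now gives
$$\mathrm{OPT}\le(6+\ln b)\,\mathrm{OPT}_k\le\Big(\frac{\ln n}k+7\Big)\mathrm{OPT}_k.\qquad∎$$
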